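# Robust Policy Synthesis from Finite Data Is PSPACE-Complete in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a given finite set of noisy transitions suffices to control an unknown Lipschitz system so that an ω-regular specification holds almost surely. The input set is finite, the noise is additive with known box support and unknown law, and the controller may keep learning while it runs. Data-driven game abstractions give only a sufficient condition.

We present an algorithm that is sound, and complete up to an arbitrarily small robustness margin. It either provides one controller for all systems that fit the data, or establishes that no controller tolerates the margin. It uses polynomial space when the dimension is fixed and numbers are written in unary.

We also prove a matching lower bound that survives coarse approximation. Fix any factor $c$ and any ω-regular specification that is not a safety property. It is PSPACE-hard to distinguish insufficient data from data that remain sufficient when the Lipschitz bound is multiplied by $c$ and the margin is $c$ times the noise bound. This holds for scalar systems with three inputs. For invariance, we prove the same with $c=2$.

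## 1 Introduction

**Motivation.** Sağlam et al. (2025) turn samples of an unknown stochastic system into a fair Büchi game whose winning region grows as samples arrive. If the initial state is winning, they obtain a policy that meets the specification with probability one. If it is not, the user cannot tell whether the data are insufficient or the abstraction has discarded something useful.

**Challenges.** Deciding this means reasoning about every Lipschitz function that fits the data. The unknown function is fixed, so each transition observed during operation restricts later ones. A controller can therefore plan experiments, but it must never risk a state from which the task is lost. It must also achieve an infinite-horizon objective without knowing the noise law or ever identifying the system exactly.

**Contribution.** We determine the complexity of this question, up to a robustness margin, for fixed dimension and unary numbers. It is solvable in polynomial space for all ω-regular specifications. It is PSPACE-hard for each of them that is not a safety property, however large the constant factor by which the assumptions are inflated. So, unless P = PSPACE, no sound polynomial-time method for Büchi objectives is even approximately complete.

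## 2 Overview

**Running Example.** A scalar system has been sampled densely except on one interval. The left end of the interval leads to a state $W$ and the right end to a state $R$. From $W$, the controller can probe any point of the left half, or move on to $R$. From $R$, it can only probe the right half. The target is accessible from states well between $W$ and $R$.

Taken one at a time, all probes might lead to $W$ or $R$, so a game against pointwise bounds is lost. Yet a learning controller wins. It probes from the left end to the midpoint in small steps. Consecutive outcomes are close, so they stay near $W$ until one opens the way to the target. If none does, it moves to $R$ and works inward from the right end. The midpoint cannot lead both near $W$ and near $R$, so some probe succeeds.

**Problem Statement.** We use the maximum norm. An *instance* consists of:

- a state space $X=[0,N)^n$ with $N\in\mathbb N$, an initial state $x_0$, and a finite input set $U$;
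- a labelling of $X$ that is constant on the half-open unit cubes with integer corners;
- an ω-regular set $\Phi$ of label sequences, given by a deterministic parity automaton (the largest recurring priority must be even);
- a Lipschitz bound $L\ge1$ and a compact box $\Omega\subset\mathbb R^n$;
- a finite set $\mathbf D$ of samples $(x,u,x^+)\in X\times U\times\mathbb R^n$ in which every input occurs.

**Definition 1.** An *$(M,\varepsilon)$-model* is a system
$$x_{t+1}=g(x_t,u_t)+w_t+d_t$$
with the following properties.

1. The function $g:X\times U\to\mathbb R^n$ is $M$-Lipschitz in $x$, and $\operatorname{dist}(x^+-g(x,u),\Omega)\le\varepsilon$ for all samples.
2. The $w_t$ are i.i.d., and their law has support $\Omega$.
3. The disturbances satisfy $\|d_t\|\le\varepsilon$. They may depend measurably on the past, on $u_t$ and $w_t$, and on private randomness.

A run *succeeds* if it stays in $X$ and its label sequence lies in $\Phi$. The data are *$(M,\varepsilon)$-sufficient* if a single controller succeeds almost surely in every $(M,\varepsilon)$-model. Controllers observe states and inputs, and may use memory and randomization.

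The $(L,0)$-models are the systems allowed by the assumptions of Sağlam et al. Increasing $M$ or the *margin* $\varepsilon$ adds models and so makes sufficiency harder to achieve.

In complexity statements, $n$ is fixed and all numbers are rationals with numerator and denominator in unary. Grids of the given precision then have polynomial size, and grid-based Büchi games can be solved in polynomial time.

**Existing Approaches.** The samples bound $g$ from above and below at each point. Sağlam et al. derive reachable sets from these bounds and insert them into the fair game of Majumdar et al. (2024). Winning this game proves $(L,0)$-sufficiency and yields a memoryless policy. Appendix A discusses further work.

**Limitation.** The opponent in that game may contradict its own earlier moves, and the controller gets no credit for what it will learn. Updating the game as samples arrive does not remove this gap, since the inputs that would produce those samples may not yet be certified.

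**Contribution.**

① We characterize the winning positions of finite parity games with a hidden hypothesis about the dynamics (Thm. 1).

② We reduce sufficiency to these games, losing an arbitrarily small margin, and obtain a polynomial-space algorithm (Thm. 2).

③ We prove PSPACE-hardness at every inflation factor for non-safety specifications (Thm. 3), and at factor two for invariance (Thm. 4).

All proofs are in the appendix.

## 3 Learning Games

We begin with ①, which concerns finite objects only.

**Games with a Hidden Hypothesis.** A *learning game* has finite sets $V$ of positions with priorities, $U$ of inputs, $\Lambda$ of noise letters, and $\mathcal H$ of hypotheses. Each $h\in\mathcal H$ specifies nonempty successor sets $\Delta_h(v,u,\omega)\subseteq V$. We write $\Delta_h(v,u)$ for their union over $\omega\in\Lambda$.

Under hypothesis $h$, a round at $v$ has three steps. The controller picks $u$. A letter $\omega$ is drawn independently from a fixed law with full support. The environment then picks a successor in $\Delta_h(v,u,\omega)$.

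The environment knows $h$ and the whole past, and may randomize. The controller sees only positions and inputs. It *wins from $v$ under $K\subseteq\mathcal H$* if the parity condition holds almost surely for every $h\in K$, every such law and every environment.

**Logs.** A *log* is a set $O\subseteq V\times U\times V$ of observed transitions. The hypotheses that explain it are
$$K(O)=\{h\in\mathcal H: v'\in\Delta_h(v,u)\text{ for all }(v,u,v')\in O\}.$$
We define $\mathsf{Win}(O)\subseteq V$, assuming it is already defined for all strictly larger logs.

For $Y\subseteq V$, call $u$ *$(O,Y)$-safe at $v$* if every $v'\in\bigcup_{h\in K(O)}\Delta_h(v,u)$ satisfies
$$v'\in\begin{cases}Y&\text{if }(v,u,v')\in O,\\ \mathsf{Win}(O\cup\{(v,u,v')\})&\text{otherwise.}\end{cases}$$

The *local game* $G(h,O,Y)$ is the ordinary stochastic parity game for the known hypothesis $h$, with two changes. The controller may use only safe inputs, and loses if it has none. It wins as soon as a transition outside $O$ occurs. Set $Y_0=V$ and
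$$Y_{j+1}=\{v\in Y_j: v\text{ is almost surely winning in }G(h,O,Y_j)\text{ for every }h\in K(O)\}.\tag{1}$$
Let $\mathsf{Win}(O)$ be the limit of this decreasing sequence.

**Theorem 1.** *Some controller wins from $v$ under $K(O)$ if and only if $v\in\mathsf{Win}(O)$. In that case the deterministic controller below wins.*

The strategy in (1) may depend on $h$. Thus risk must be assessed against all hypotheses jointly, while the parity condition can be checked one hypothesis at a time.

**Controller Synthesis.** We use the following result of Chatterjee, Jurdziński and Henzinger (2003). In a finite turn-based stochastic parity game, the almost-sure winning set depends only on the supports of the distributions. Membership in it is in NP ∩ coNP, and one deterministic positional strategy wins almost surely from all of it. Let $\sigma_{h,O}$ be such a strategy for $G(h,O,\mathsf{Win}(O))$.

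The controller performs trials $k=1,2,\dots$ as follows.

1. Take the next $h\in K(O)$ in a fixed cyclic order on $\mathcal H$, and follow $\sigma_{h,O}$.
2. If a transition outside $O$ occurs, add it to $O$ and end the trial.
3. For each odd priority $p$, the positions of priority above $p$ cut the current trial into blocks, numbered from 1. If, for some $p$ and $j$, block $j$ contains more than $k+j$ visits to priority $p$, end the trial and call it *refuted*.

Refuted hypotheses are retried later, because a refutation may be due to bad luck.

## 4 From Data to Learning Games

We turn to ②. Fix an instance, a margin $\varepsilon\ge0$ and a precision $\gamma>0$. Put
$$\eta=1/\lceil (L+3)/\gamma\rceil,\qquad \zeta=(L+1)\eta/2 .$$

**Positions and Noise Letters.** Tile $\mathbb R^n$ by half-open cubes of side $\eta$ that refine the unit cubes. Let $S$ be the set of these cells inside $X$. Divide $\Omega$ into congruent boxes of side at most $\eta$, assigning shared faces arbitrarily. These boxes are the noise letters. Centres are written $\bar s$ and $\bar\omega$.

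A position is a pair $(s,q)$, where $s\in S$ and $q$ is the automaton state after reading the label of $s$. It inherits the priority of $q$. One more position $\bot$ is absorbing and has odd priority. Let $v_0$ be the position determined by $x_0$.

**Hypotheses.** A hypothesis is a table $h:S\times U\to\eta\mathbb Z^n$ such that
$$\|h(s,u)-h(s',u)\|\le L\|\bar s-\bar s'\|+\eta\quad\text{for all }s,s',u,\tag{2}$$
$$\operatorname{dist}(x^+-h(s,u),\Omega)\le\varepsilon+\zeta\quad\text{for all }(x,u,x^+)\in\mathbf D\text{ with }x\in s.\tag{3}$$
There are finitely many, because every input has a sample. The set $\Delta_h((s,q),u,\omega)$ is obtained from the cells $s'$ with
$$\|\bar s'-h(s,u)-\bar\omega\|\le\varepsilon+\zeta+\eta.\tag{4}$$
Such a cell gives $\bot$ if it lies outside $X$. Otherwise it gives $(s',q')$, where $q'$ is the updated automaton state.

**Theorem 2.** *For every instance, every $\varepsilon\ge0$ and every $\gamma>0$:*

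*(a) If $v_0\in\mathsf{Win}(\emptyset)$, the data are $(L,\varepsilon)$-sufficient. The controller of Sec. 3, applied to the observed cells, is a witness.*

*(b) If $v_0\notin\mathsf{Win}(\emptyset)$, the data are not $(L,\varepsilon+\gamma)$-sufficient.*

*(c) For fixed $n$ and unary numbers, including $\varepsilon$ and $\gamma$, membership in $\mathsf{Win}(\emptyset)$ is decidable in polynomial space.*

With $\varepsilon=0$, acceptance gives the same probability-one guarantee as the fair game. Rejection shows that no controller tolerates the margin $\gamma$. For a fixed grid, adding samples only removes hypotheses. So by Thm. 1 the winning region still grows with the data.

## 5 Hardness of Approximate Synthesis

Finally, ③ shows that the cost in Thm. 2 belongs to the problem itself. Recall that $\Phi$ is a *safety property* if every word outside $\Phi$ has a prefix with no extension in $\Phi$. Nontrivial reachability, Büchi and coBüchi objectives are not safety properties.

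**Theorem 3.** *Let $\Phi$ be ω-regular and not a safety property. Given a quantified Boolean formula $\psi$ and an integer $c\ge1$ in unary, one can construct in polynomial time an instance with specification $\Phi$, $n=1$, $|U|=3$ and $\Omega=[-r,r]$ for some $r>0$. The instance has an $(L,0)$-model, and:*

- *if $\psi$ is true, the data are $(cL,cr)$-sufficient;*
- *if $\psi$ is false, the data are not $(L,0)$-sufficient.*

Truth of such formulas is PSPACE-complete (Stockmeyer and Meyer 1973). Thm. 2 with $\varepsilon=0$ and $\gamma=r$ separates the two cases. Distinguishing them is therefore PSPACE-complete for every $c$.

The construction uses the interval of the running example as a memory cell. Probing its left half records a literal, and probing its right half checks the record. A larger Lipschitz bound only forces smaller steps. The same construction gives a separation that needs no complexity assumption.

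**Corollary 1.** *For every $c$ there is a scalar Büchi instance whose data are $(cL,cr)$-sufficient, while every memoryless policy fails with positive probability in some $(L,0)$-model. In particular, the fair game of Sağlam et al. built from these data is lost at $x_0$ on every grid.*

Invariance is hard as well, at least for a small factor.

**Theorem 4.** *For the specification "never visit the label* bad*", the conclusion of Thm. 3 holds with $c=2$.*

## 6 Conclusion

For fixed dimension and unary numbers, deciding up to a margin whether finite data suffice for almost-sure ω-regular control is PSPACE-complete. For specifications other than safety, it stays so under arbitrary constant inflation of the Lipschitz bound and the margin. Sound polynomial-time abstractions must therefore be arbitrarily conservative on some instances, unless P = PSPACE.

Our algorithm enumerates exponentially many hypotheses and is not meant as a practical solver. It also needs $\gamma>0$: we do not decide exact $(L,0)$-sufficiency.

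## A Related Work

**Completeness of Abstractions.** Completeness up to a perturbation comes from Liu (2017) and Meng and Liu (2023), who assume known dynamics. Nazeri et al. (2026) characterize fair reach-avoid winning domains, also for known dynamics. Drawing a noise cell and then resolving the successor adversarially, as in (4), follows set-valued MDP abstractions (Gracia and Lahijanian 2026a). For unknown systems, Gracia and Lahijanian (2026b) prove finite-horizon optimality as the amount of data grows. Here the data set is fixed and the horizon is infinite.

**Control from Finite Data.** Asking for one controller for all consistent systems is the informativity viewpoint of van Waarde et al. (2020), developed there for linear systems. Pointwise Lipschitz bounds are standard in set membership identification (Milanese and Novara 2004). Xie and Guo (2000) determine the limits of adaptive stabilization for a scalar Lipschitz class.

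Advancing in small certified steps is the basic idea of safe exploration (Turchetta et al. 2016; Yang et al. 2026). Switching controllers when a performance test fails goes back at least to Safonov and Tsao (1997). We know of no earlier robustly complete procedure, or matching lower bound, for almost-sure ω-regular control of Lipschitz systems from a fixed data set.

**Games with Unknown Environments.** The closest work concerns multi-environment MDPs (Raskin and Sankur 2014). Their almost-sure reachability, Rabin and parity problems are PSPACE-complete (van der Vegt et al. 2023; Suilen et al. 2024; Chatterjee et al. 2025). We borrow the recursion over growing knowledge and the cycling through environments.

Those papers list the environments explicitly, with known probabilities and no opponent. Learning games have exponentially many hypotheses, unknown probabilities and an opponent. The log handles the first difference, and the refutation test handles the other two. Its block counts are inspired by progress measures (Jurdziński 2000).

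Encoding quantifiers through gradually revealed information is classical (Papadimitriou and Yannakakis 1991). The additional task in Thm. 3 is to do so with nothing but Lipschitz continuity, in a way that survives arbitrary inflation of the bound.

## B Supplementary Material for Sec. 3

### A Tail Bound

**Lemma 1.** *Fix a log $O$, a hypothesis $h\in K(O)$, a full-support noise law and an odd priority $p$. Run $\sigma_{h,O}$ under $h$, and stop at the first priority above $p$ or the first transition outside $O$. There are $b\ge1$ and $\theta<1$ with the following property. From every $v\in\mathsf{Win}(O)$ and against every environment, the probability of at least $ib$ visits to priority $p$ before stopping is at most $\theta^i$.*

*Proof.* Let $Y=\mathsf{Win}(O)$. The inputs are safe, so the run stays in $Y$ until it stops. Let $a_b(v)$ be the supremum, over environments, of the probability of at least $b$ visits from $v$. It is nonincreasing in $b$. Put
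$$Z=\{v\in Y:a_b(v)=1\text{ for all }b\},$$
and choose $b$ and $\theta<1$ with $a_b\le\theta$ on $Y\setminus Z$.

Suppose $Z\neq\emptyset$. All priorities in $Z$ are at most $p$. Call a transition *internal* if it follows $\sigma_{h,O}$, belongs to $O$ and joins two positions of $Z$. Two facts hold for every $v\in Z$.

- Every letter $\omega$ allows an internal transition from $v$. Otherwise $a_{b+1}(v)\le1-\Pr(\omega)(1-\theta)<1$.
- Some possibly empty path of internal transitions leads from $v$ to priority $p$. Otherwise all visits occur after leaving $Z$, and $a_b(v)\le\theta$.

Let the environment choose uniformly among the internal transitions allowed by the letter. The resulting finite Markov chain on $Z$ visits $p$ infinitely often almost surely, sees no larger priority, and never leaves $O$. This contradicts that $\sigma_{h,O}$ wins the local game.

Hence $a_b\le\theta$ on all of $Y$. Restarting after every $b$ visits gives the bound $\theta^i$. ∎

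### Proof of Thm. 1

**Sufficiency.** Let $v\in\mathsf{Win}(O)$. Fix the true hypothesis $h^*\in K(O)$, a noise law and an environment. Every logged transition is possible under $h^*$, so $h^*$ remains in $K(O)$ as the log grows. Only safe inputs are used, so the position remains in $\mathsf{Win}(O)$ for the current log. The controller is thus always defined.

Choose $b$ and $\theta$ that serve in Lemma 1 for $h^*$, all odd priorities and all logs that $h^*$ explains. Apply the lemma at the start of each block. The probability that trial $k$ uses $h^*$ and is refuted is at most
$$\sum_{p\text{ odd}}\ \sum_{j\ge1}\theta^{\lfloor(k+j)/b\rfloor}.$$
This is summable over $k$. By Borel–Cantelli, almost surely only finitely many trials of $h^*$ are refuted.

The log grows only finitely often. If there were infinitely many trials, all late ones would end in refutation, and infinitely many of them would use $h^*$. So almost surely some trial lasts forever.

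Suppose the largest recurring priority $p$ of that trial were odd. Then its last block for $p$ would contain infinitely many visits to $p$, and the trial would be refuted. Hence the parity condition holds, whether or not the last trial uses $h^*$.

**Necessity.** We use downward induction on $O$. Let $Y^*$ be the set of positions from which some controller wins under $K(O)$. We show $Y^*\subseteq Y_j$ by induction on $j$, the case $j=0$ being trivial.

Assume $Y^*\subseteq Y_j$, and let $\pi$ win from $v\in Y^*$. Consider a finite history from $v$ whose transitions lie in $O$ and whose inputs have positive probability under $\pi$. Let it end in $v'$, and let $\pi$ choose $u$ next with positive probability. Take any $v''\in\bigcup_{h\in K(O)}\Delta_h(v',u)$ and put $O'=O\cup\{(v',u,v'')\}$.

Under each hypothesis in $K(O')$ and each full-support law, the environment can produce the extended history with positive probability and then continue as it likes. The continuation of $\pi$ must therefore win from $v''$ under $K(O')$. If $O'=O$, then $v''\in Y^*\subseteq Y_j$. Otherwise $v''\in\mathsf{Win}(O')$ by the outer induction. So $u$ is $(O,Y_j)$-safe at $v'$.

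Thus $\pi$ is a legal strategy in $G(h,O,Y_j)$ for every $h\in K(O)$. It wins there almost surely, since almost every run either leaves $O$ or satisfies the parity condition. Hence $v\in Y_{j+1}$. ∎

## C Supplementary Material for Sec. 4

### Proof of Thm. 2

**(a)** Take an $(L,\varepsilon)$-model with function $g$. Let $h(s,u)$ be a point of $\eta\mathbb Z^n$ nearest to $g(\bar s,u)$. The rounding error is at most $\eta/2$, so (2) holds and
$$\|g(x,u)-h(s,u)\|\le\zeta\qquad\text{for all }x\in s.\tag{5}$$
This gives (3), so $h$ is a hypothesis.

Let $\omega_t$ be the letter containing $w_t$. It is independent of the past. Its law has full support, since each letter has nonempty interior relative to $\Omega$. If $x_t\in s$ and $x_{t+1}\in s'$, then
$$\|\bar s'-h(s,u_t)-\bar\omega_t\|\le\eta/2+\zeta+\eta/2+\varepsilon,$$
which is (4).

The observed positions therefore form a run under $h$. The disturbance and the locations within cells and letters play the role of the environment. By Thm. 1 the parity condition holds almost surely. So $\bot$ is avoided and the label sequence lies in $\Phi$.

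**(b)** Suppose a controller $\pi$ witnesses $(L,\varepsilon+\gamma)$-sufficiency. Define a controller for the learning game by feeding $\pi$ the state $x_0$, followed by the centres of the subsequent cells.

Given a hypothesis $h$, define $g$ coordinatewise by McShane's (1934) formula
$$g_j(x,u)=\eta/2+\min_{s\in S}\big(h_j(s,u)+L\|x-\bar s\|\big).$$
This function is $L$-Lipschitz. By (2), it is within $\eta/2$ of $h(s,u)$ at $\bar s$, so (5) holds. By (3), it fits the data with margin $\varepsilon+2\zeta\le\varepsilon+\gamma$.

Any full-support law on letters is induced by a law with support $\Omega$, namely a mixture of uniform laws on the letters. Whenever the environment selects a cell $s'$ satisfying (4), let the disturbance move the state exactly to $\bar s'$. Then
$$\|d_t\|\le(\varepsilon+\zeta+\eta)+\zeta+\eta/2\le\varepsilon+(L+3)\eta\le\varepsilon+\gamma .$$
Every hypothesis, law and environment is thus realized by an $(L,\varepsilon+\gamma)$-model, in which $\pi$ succeeds almost surely. The induced controller wins under $\mathcal H=K(\emptyset)$, and Thm. 1 gives $v_0\in\mathsf{Win}(\emptyset)$.

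**(c)** The sets $V$ and $\Lambda$ have polynomial size. By (2) and (3), the entries of a hypothesis are polynomially bounded. So $K(O)$ can be enumerated in polynomial space.

To compute $\mathsf{Win}(O)$, first compute and store $\mathsf{Win}(O\cup\{e\})$ for each transition $e\notin O$, reusing the workspace. Then carry out the at most $|V|+1$ iterations of (1), solving one local game at a time. Each recursion level uses polynomial space, and the depth is at most $|V|^2|U|+1$. ∎

## D Supplementary Material for Sec. 5

### Proof of Thm. 3

**The words.** Consider the words outside $\Phi$ all of whose prefixes extend into $\Phi$. They form a nonempty ω-regular set, which therefore contains an ultimately periodic word $\alpha\beta^\omega$. Choose $\alpha$ and $\beta$ so that the automaton is in the same state after $\alpha$ and after $\alpha\beta$. That state accepts some ultimately periodic word $\xi$. Hence
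$$\alpha\beta^\omega\notin\Phi,\qquad\alpha\beta^i\xi\in\Phi\quad\text{for all }i\ge0.\tag{6}$$
Put $m=80c$. Replace $\beta$ by the shortest power of itself whose length $\tau$ satisfies $2^{\tau-1}\ge3m$.

**The graph.** We may assume that $\psi$ is prenex, with variables $y_1,\dots,y_k$ and a CNF matrix with at most three literals per clause. In its evaluation game, the verifier sets the existential variables and the falsifier sets the universal ones. The falsifier then picks a clause, and the verifier wins by picking a true literal in it.

A *gauge* is an interval $[a,a+3m]$ together with two vertices $z^-$ and $z^+$, its *doors*. Its *probe points* are $a+5,a+6,\dots,a+3m-5$. Those up to the midpoint are *left* and those from the midpoint on are *right*, so the midpoint is both.

Each vertex has a list of options.

- The vertex $A_i$, for $i\le k$, has options $W_{y_i}$ and $W_{\neg y_i}$.
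- Each literal $\ell$ of $y_i$ has a gauge with doors $z^-=W_\ell$ and $z^+=R_\ell$. The options of $W_\ell$ are $A_{i+1}$ and the left probe points. The options of $R_\ell$ are the right probe points.
- The vertex $A_{k+1}$ is the root of a binary tree whose leaves are the clauses. The options of a clause are the vertices $R_\ell$ for its literals $\ell$.

We then rewire each binary choice of the falsifier. Its vertex receives a new gauge, whose midpoint becomes its only option. The doors are two new vertices, each having one of the former options as its only option.

**Nodes and labels.** Let $U=\{0,1,2\}$. Expand each vertex into a tree of depth $\tau-1$ rooted at that vertex, with one leaf per option and at most two children per node. Inputs 0 and 1 select the children, and both select the same child if there is only one. The leaf for a probe point is that point. The leaf for a vertex is a node leading to that vertex under inputs 0 and 1. A node at depth $i$ carries letter $i+1$ of $\beta$.

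Add a path spelling $\alpha$ from a start node to $A_1$. Add also two lassos on which all inputs act alike. The *bad lasso* spells $\alpha\beta^\omega$. The *good lasso* spells $\beta\xi$ without its first letter. At every node outside the lassos, input 2 leads to the place on the bad lasso that continues $\alpha\beta^\omega$.

**Placement on the line.** Form one *block* for each gauge, one for each pair of doors, and one for each remaining node. The number $J$ of blocks is polynomial in $c$ and $|\psi|$. Set
$$L=200c(J+1),\qquad\rho=20cL,\qquad N=100c\rho(J+1)=L\rho/2,\qquad r=\frac1{c+1}.$$
Note that $Lm=4\rho$. Let block $i\in\{1,\dots,J\}$ begin at $100c\rho i$, and place the doors so that $z^+=z^-+4\rho$. We identify nodes with their locations and let $x_0$ be the start node.

The interval $[\nu-5,\nu+5)$ carries the label of node $\nu$. Each gauge, without its right endpoint, carries the last letter of $\beta$. All other points carry the first letter of $\beta$, as the doors do. A point is *near* a node if their distance is less than $\rho$. It is *free* if it is at distance at least $\rho$ from all nodes and gauges.

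**The data.** Define $f_0$ outside the interiors of the gauges as follows.

- Within distance $\rho$ of a node, $f_0(\cdot,0)$ and $f_0(\cdot,1)$ equal its respective successors.
- Within distance $\rho/2$ of a node, $f_0(\cdot,2)$ equals its successor under input 2.
- At free points, $f_0(\cdot,2)$ equals the first node of the good lasso.
- Every input maps the left end of a gauge to $z^-$ and the right end to $z^+$.

Interpolate linearly across the remaining gaps, and extend by constants to the ends of $X$. The gaps have length at least $\rho/2$ and the values lie in $X$, so all slopes are at most $2N/\rho=L$.

Let $\mathbf D$ consist of all $(x,u,f_0(x,u))$ where $x\in X$ is a multiple of $1/(cL)$ outside the gauge interiors. The instance has polynomial size in unary.

Each gauge has two *settings*, used for all three inputs.

- Setting $z^-$ is constant on $[a,a+2m]$ and then rises to $z^+$ with slope $L$.
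- Setting $z^+$ rises with slope $L$ on $[a,a+m]$ and is then constant.

Every choice of settings extends $f_0$ to an $L$-Lipschitz function that fits the data exactly. Together with any noise law of support $[-r,r]$, this is an $(L,0)$-model.

**False formulas.** Fix a controller and such a noise law. Consider an auxiliary process that fixes the setting of a gauge when it is first probed. A literal gauge gets $z^-$ if the probe comes from $W_\ell$, and $z^+$ if it comes from $R_\ell$. The other gauges follow a winning strategy of the falsifier.

The vertex $W_\ell$ is visited only for true literals. The vertex $R_\ell$ is visited only for literals of the chosen clause, which are all false. So no literal gauge is probed from both of its doors. Every probe hits the constant part of its setting and ends within $r$ of the intended door. No free point is ever visited, and the label sequence is $\alpha\beta^\omega\notin\Phi$.

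Give gauges that are never probed the setting $z^-$. There are finitely many vectors of settings, so one of them occurs with positive probability. On that event the auxiliary run equals the run of the corresponding fixed model, driven by the same noise and controller randomness. The controller therefore fails with positive probability in an $(L,0)$-model.

**True formulas.** Consider any $(cL,cr)$-model. Since $r+cr=1$, its function is within 1 of $f_0$ at the samples, and $|w_t+d_t|\le1$. This has two consequences.

1. From a state $x$ outside the gauge interiors, input $u$ leads to within $1+\frac{cL+L}{cL}+1\le4$ of $f_0(x,u)$.
2. Any two transitions $x\to y$ and $x'\to y'$ with the same input, whether sampled or observed, satisfy
$$|y-y'|\le cL|x-x'|+2.\tag{7}$$

By the first fact, a controller near a vertex can follow the tree to any option. It arrives within 4 of each node or probe point on the way and produces the intended labels. At probe points it always uses input 0.

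By (7), the outcome of a probe is within $3mcL+2=12c\rho+2$ of the gauge's door $z^-$. It therefore lies in $X$ and is either near one of the two doors or free. At a free point the controller uses input 2 and enters the good lasso. The run then succeeds by (6). It remains to force a free outcome.

The controller follows a winning strategy of the verifier. It reads the falsifier's moves from the doors reached. At $W_\ell$, it probes all left points in increasing order before moving on.

The first probed state is within 9 of the sample at $a$, and consecutive probed states are within 9 of each other. By (7), consecutive outcomes differ by at most $9cL+2<\rho$. Points near $z^-$ and points near $z^+$ are more than $2\rho$ apart. So, unless a free outcome occurs, all outcomes are near $z^-=W_\ell$, including the one at the midpoint.

Eventually the controller reaches $R_\ell$ for a true literal $\ell$, whose left half it has already probed. It now probes the right points in decreasing order. By the same argument, unless a free outcome occurs, the outcome at the midpoint is near $z^+$.

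The two states probed at the midpoint are within 8 of each other, while their outcomes would be more than $2\rho$ apart. This contradicts (7). So a free outcome occurs, and every run succeeds. ∎

### Proof of Cor. 1

Apply the construction to a Büchi objective and the true formula $\exists y\colon y$. Fix a noise law and give the gauge of $\neg y$ the setting $z^-$. Consider the two models given by the settings of the gauge of $y$. Suppose a memoryless policy, possibly randomized, succeeds almost surely in both.

Under setting $z^+$, a run that never probes from $W_y$ meets no free point and fails. A run that leaves $W_y$ without probing never returns there. So the policy must almost surely reach $W_y$ and probe on its first visit. Up to that probe, the two models coincide.

Under setting $z^-$, the probe returns the state to $W_y$ plus fresh noise. This is exactly its distribution on first arrival. Being memoryless, the policy almost surely probes again, and so on forever. The label sequence is then $\alpha\beta^\omega$, a contradiction.

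Winning the fair game at $x_0$ would yield a memoryless policy that succeeds in all $(L,0)$-models. The game is therefore lost. ∎

### Proof of Thm. 4

We modify the construction with $c=2$, so that $\rho=40L$ and consecutive blocks begin $200\rho$ apart. Both lassos become single absorbing nodes. Only the interval around the bad node is labelled *bad*. The falsifier's gauges are unchanged.

The gauge of a literal $\ell$ of $y_i$ becomes $[a,a+14m]$, with both ends mapped to one point $z$. The vertices $W_\ell$ and $R_\ell$ are no longer doors. Their only options are the probe points $a+3m$ and $a+7m$, respectively. The doors are two new vertices:

- $z^+=z+12\rho$, whose only option is $A_{i+1}$;
- $z^-=z-28\rho$, whose only option is the bad node.

The two settings are tents with slopes $\pm L$, equal to $z$ outside the tent. One has its peak $z^+$ at $a+3m$. The other has its lowest value $z^-$ at $a+7m$.

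**False formulas.** Fix the settings on first use, choosing the first tent for a probe from $W_\ell$ and the second for a probe from $R_\ell$. The falsifier's gauges follow its winning strategy. Each gauge is probed at most once, and each outcome is within $L+1\le\rho/2$ of the intended door. Every run therefore reaches the bad node, through input 2 or through the door $z^-$ of a literal gauge. As before, the controller fails with positive probability in one fixed $(L,0)$-model.

**True formulas.** In a $(2L,2r)$-model, the controller follows the verifier's strategy and moves to the good node after any free outcome. By (7), an outcome of a literal gauge is within $2L(7m+4)+2<57\rho$ of $z$. It lies in $X$ and is free or near one of that gauge's doors.

The outcome of a probe from $W_\ell$ is within $2L(3m+4)+2<25\rho$ of $z$, so it is not near $z^-$.

The controller probes from $R_\ell$ only when $\ell$ is true in the current assignment. In that case an earlier probe from $W_\ell$ ended near $z^+$. By (7), the two outcomes differ by at most $2L(4m+8)+2<33\rho$. Points near the two doors are more than $38\rho$ apart, so this outcome is not near $z^-$ either.

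If it is near $z^+$, play returns to $A_{i+1}$. The controller then discards the values of $y_{i+1},\dots,y_k$ and resumes the verifier's strategy from the remaining assignment. The same argument applies to every later round, so the bad node is never reached. ∎
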